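# A matched leak rescues the autocatalytic integral controller from noise: ergodicity, accuracy and cost for unimolecular networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The autocatalytic integral controller achieves perfect adaptation with a single species, and its deterministic cost of adaptation can be made arbitrarily small. In the stochastic setting, however, this species dies out. Basal production prevents its permanent loss but biases the deterministic set-point. We show that noise cancels this bias when the basal rate equals the autocatalytic activity of exactly one molecule. For any network in a stationary regime, the remaining error in the mean comes only from the states where the controller is empty.

For stable unimolecular networks whose output responds to the actuation, the closed loop is exponentially ergodic for all controller parameters. Suppose that the set-point exceeds the basal output and that the controller copy number $N$ grows at fixed controller speed. The relative error is then exponentially small in $N$ for the matched leak, and of order $1/N$ for every other positive leak. We determine the best possible exponent, show that slow controllers approach it, and prove the same for the lifetime of the original controller. This gives an asymptotic relation between cost, speed and accuracy with a sharp constant.

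## Introduction

Integral feedback allows a cell to hold the abundance of a molecule at a set-point without knowledge of the network that produces it. A particularly small chemical realization uses one species that catalyzes its own production and is degraded by the controlled species [1, 2]. Briat, Zechner and Khammash [1] analyzed this *autocatalytic integral controller* in the deterministic setting. They split its metabolic load into an unavoidable actuation term and a *cost of adaptation*, and showed that a large gain makes the latter as small as desired without affecting stability or tracking. This invites a question: if the cost of adaptation can be removed for free, what was it paying for?

A large gain lowers the copy number of the controller, so the answer should be sought in the stochastic model. There the controller is regarded as unusable, because its empty state is absorbing [1, 3]. Stochastic integral control has instead been built on the two-species antithetic motif [4], which is necessary for exact robust adaptation of the mean within the frameworks of [5, 6]. The costs of that motif are studied in [7].

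The same absorption occurs in networks with absolute concentration robustness [8]. Kim and Enciso [9] use such networks as stochastic controllers, through approximations that hold while the controller species is abundant. Peng et al. [10] remove the absorbing state of the smallest such network by weak reverse reactions, and analyze the resulting one-dimensional chain. Exponentially long lifetimes are classical for one-dimensional birth-death chains [11], and are known for multitype processes with a globally attracting equilibrium [12]. These results do not give the stationary error of a feedback loop closed around a general, possibly oscillating, network.

The present paper shows that the autocatalytic controller can be repaired without a second species. We add a basal production reaction and find that exactly one value of its rate restores the integral action, at every nonzero copy number. For unimolecular networks we then prove ergodicity and bound the remaining error on both sides, without assuming that the deterministic closed loop is stable. The cost of adaptation turns out to pay for the logarithm of the lifetime of the original controller, and for the logarithm of the accuracy of the repaired one. A relation of this form between energy, speed and accuracy was found by Lan et al. [13] in a model of sensory adaptation. Here it is proved from the chemical master equation for a whole class of networks.

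## Results and Discussion

**The reaction network.** We consider a stochastic network with species $\mathbf X_1,\dots,\mathbf X_d$ and copy numbers $X\in\mathbb Z_{\ge0}^d$. The actuated species is $\mathbf X_1$ and the controlled species is $\mathbf Y=\mathbf X_\ell$. The set-point $\mu>0$ is measured in molecules.

**The control problem and the controller.** We use the mass-action reactions

$$
\underbrace{\mathbf V\xrightarrow{\alpha\mu}2\mathbf V}_{\text{reference}},\qquad
\underbrace{\mathbf V+\mathbf Y\xrightarrow{\alpha}\mathbf Y}_{\text{measurement}},\qquad
\underbrace{\mathbf V\xrightarrow{k}\mathbf V+\mathbf X_1}_{\text{actuation}},\qquad
\underbrace{\emptyset\xrightarrow{\beta\alpha\mu}\mathbf V}_{\text{leak}},
\tag{1}
$$

where $\alpha,k>0$ and $\beta\ge0$. The controller of [1] is the case $\beta=0$. We call the leak *matched* when $\beta=1$. For $\beta>0$, the goal is to make the stationary relative error

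$$\varepsilon=\mathbb E_\pi[Y]/\mu-1$$

small, where $\pi$ is the stationary distribution of the closed loop. For $\beta=0$, we are interested in the first time $T$ at which $V=0$.

**Cancellation of the leak.** In the deterministic model, the leak produces the relative error $\beta/v^*$, where $v^*$ is the equilibrium level of $\mathbf V$. In the stochastic model, for any network whose closed loop is non-explosive and stationary, we have instead

$$
\varepsilon=(\beta-1)\,\mathbb E_\pi\!\left[\frac1{V+1}\right]+\frac1\mu\,\mathbb E_\pi[Y\mathbf 1_{V=0}]
\tag{2}
$$

(Proposition S2.1). No assumption on the kinetics of the network is needed.

The matched leak removes the first term. The reason is that the harmonic number $1+\frac12+\dots+\frac1V$ then has drift exactly $\alpha(\mu-Y)$ whenever $V\ge1$. It plays the part that $\log v$ plays in the deterministic model. It remains to show that a stationary regime exists and to estimate the second term.

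**Assumptions.** From now on we work with the class of networks treated in [1], constant disturbances included.

- **Assumption 1.** The network consists of zeroth- and first-order mass-action reactions. Its drift is $AX+\mu b$, where $A$ is Hurwitz stable and $b\ge0$.
- **Assumption 2.** The static gain $g=-e_\ell^TA^{-1}e_1$ is positive.

The results are expressed in terms of

$$
N=\frac{\mu}{kg},\qquad r=\alpha\mu,\qquad y_b=-e_\ell^TA^{-1}b,\qquad I=1-y_b+y_b\log y_b .
$$

The number $N$ is the equilibrium level of the original controller in the absence of disturbances. We call $r$ the *speed*, since the slow eigenvalue of that deterministic loop is $-r+o(r)$ for small $r$ [1]. The fraction of the set-point supplied by the disturbance is $y_b$, and $I=1$ when $y_b=0$. We also write $\gamma$ for the sum of the rate constants of the network reactions having $\mathbf Y$ as reactant.

In all asymptotic statements, $y_b<1$ and $N\to\infty$. We keep fixed $r$, $\beta$, the first-order rate constants, and the zeroth-order rate constants divided by $\mu$. The gain may vary arbitrarily, subject to $k\ge k_0>0$. Constant $k$ gives the usual large-volume limit, but $k\to\infty$ is also allowed.

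**Ergodicity.** The closed loop is exponentially ergodic, and all its moments converge, for all $\alpha,\mu,k,\beta>0$ and all constant disturbances (Proposition S3.2). The deterministic stability condition on $\alpha$ plays no role. The conclusion also holds when the disturbance alone exceeds the set-point.

**Tracking and adaptation properties.** For every positive $\beta\ne1$, the error is of exact order $1/N$ and has the sign of $\beta-1$. For the matched leak it is positive and satisfies

$$
Ie^{-C\sqrt r}\le\liminf_{N\to\infty}\frac{\log(1/\varepsilon)}N\le\limsup_{N\to\infty}\frac{\log(1/\varepsilon)}N\le\min\Big\{I,\ 24\sqrt{\gamma/r}\Big\}
\tag{3}
$$

(Propositions S3.4 and S4.3). This holds for $0<r\le r_0$, where $r_0$ is arbitrary and $C$ depends only on the network, $k_0$ and $r_0$.

The error is therefore exponentially small at every speed, including speeds at which the deterministic loop oscillates. The exponent never exceeds $I$. It tends to $I$ as $r\to0$ and to zero as $r\to\infty$. The value $I$ is the classical exponent of the birth-death chain obtained by letting the network respond instantly and without noise [11], so no unimolecular network improves on such an ideal response. Since the error is never zero, there is no conflict with [5, 6].

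**Lifetime of the original controller.** Let $\beta=0$ and start from the positive deterministic equilibrium, rounded up to integers. Then

$$
Ie^{-C\sqrt r}\le\liminf_{N\to\infty}\frac{\log\mathbb E[T]}N\le\limsup_{N\to\infty}\frac{\log\mathbb E[T]}N\le I
\tag{4}
$$

(Propositions S3.5 and S4.4). The matched leak thus turns a permanent failure after an exponentially long time into an exponentially small stationary error.

**What the cost of adaptation buys.** Following [1], we assign costs $\kappa_r$ and $\kappa_m$ to each reference and measurement event. A leak event is charged as a reference event. Take $b=0$ for simplicity. The stationary cost of adaptation $P_{\rm ad}$ is then asymptotic to $(\kappa_r+\kappa_m)rN$, which is the deterministic expression of [1] (Section S5). For the matched leak, (3) gives

$$
(1-o(1))\,r\log\frac1\varepsilon\ \le\ \frac{P_{\rm ad}}{\kappa_r+\kappa_m}\ \le\ \big(e^{C\sqrt r}+o(1)\big)\,r\log\frac1\varepsilon .
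\tag{5}
$$

The constant $1$ on the left is sharp for every network in the class, as is seen by letting $r\to0$ after $N\to\infty$. With any other positive leak, the cost grows like $1/|\varepsilon|$.

A large gain therefore has a price. For a slow controller, and to leading exponential order, doubling $k$ halves the cost of adaptation but replaces the lifetime, or the error, by its square root.

**Practical implementation.** The matching condition involves no parameter of the controlled network. It can be built into the controller by providing one protected copy of $\mathbf V$, which catalyzes the reference reaction like any other copy and takes part in no other reaction. Then $\beta=1$ whatever the values of $\alpha$ and $\mu$. The effect of a residual mismatch is given by the first term of (2).

**Control of a gene expression network with maturation.** For the example and parameter values of [1], we have $g\approx0.466$, and the original deterministic loop loses stability at $r\approx1.68$. With the matched leak, the mean level of mature protein converges on both sides of this threshold. Its limit has a relative error that is exponentially small in $N\approx2.15\,\mu/k$.

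**Scope.** The identity (2) and the ergodicity result hold at all copy numbers. The estimates (3)–(5) are asymptotic, and they identify the exponent only in the limit of slow controllers. The error concerns the mean, and single trajectories may fluctuate widely. For nonlinear networks we prove (2), but neither ergodicity nor a bound on its last term.

---

# Supplementary Material

## S1 Preliminaries

### S1.1 The stochastic closed loop

Let $\lambda_j$ and $\zeta_j$, $1\le j\le K$, be the propensities and stoichiometric vectors of the network. The actuation reaction has index $0$, with $\lambda_0=kV$ and $\zeta_0=e_1$. Writing $y=Y/\mu$, the generator is

$$
\mathcal Lf=r(V+\beta)[f(X,V+1)-f(X,V)]+rVy\,[f(X,V-1)-f(X,V)]+\mathcal L_0f,
$$

$$
\mathcal L_0f=\sum_{j=0}^K\lambda_j[f(X+\zeta_j,V)-f(X,V)].
$$

We put $\pi_n=\pi(V=n)$ and $\mathbb E[f;E]=\mathbb E[f\mathbf 1_E]$.

Under Assumptions 1 and 2, the matrix $A$ is Metzler and $-A^{-1}\ge0$. Set

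$$
q^T=-e_\ell^TA^{-1},\qquad \nu=\frac N\mu=\frac1{kg},\qquad x=\nu X,\qquad \Sigma=V+\sum_ix_i .
$$

Throughout, $r\le r_0$ and $k\ge k_0$. Positive constants $c,C$ depend only on the network, $r_0$ and $k_0$. Positive constants $c_*,C_*$, and the meaning of "$N$ large", may also depend on $r$ and $\beta$. No constant depends on $N$ or $k$, and their values may change from line to line. We have

$$
\nu\le C,\qquad y=x_\ell/N,\qquad \mathcal L_0x=Ax+Nb+e_1V/g,\qquad \nu\sum_{j=0}^K\lambda_j\le C(\Sigma+N).
\tag{S1}
$$

### S1.2 Two standard results

We use the following form of the Foster–Lyapunov criterion [14]. Suppose that one state is reachable from all states, and that $\mathcal LW\le-W+B$ for a function $W\ge1$ with finite sublevel sets. Then the chain is non-explosive and $\mathbb E[W(t)]\le e^{-t}W(0)+B$. It has a unique stationary distribution $\pi$, with $\mathbb E_\pi[W]\le B$. Expectations of functions bounded by a multiple of $W$ converge exponentially fast to their stationary values.

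We also use the law of large numbers of Kurtz [15]. Consider a unimolecular network started empty, whose inflow rates divided by $\mu$ converge as $\mu\to\infty$. Its copy numbers divided by $\mu$ then converge to the solution of the limiting rate equations, in probability and uniformly on bounded time intervals.

## S2 Integral action in the stochastic setting

**Proposition S2.1.** *Connect the controller (1) to an arbitrary network. If the closed loop is non-explosive and $\pi$ is a stationary distribution, then*

$$
\mathbb E_\pi[y;V=n+1]=\frac{n+\beta}{n+1}\,\pi_n\qquad\text{for all }n\ge0,
\tag{S2}
$$

*and (2) holds.*

*Proof.* On $[0,t]$, the numbers of jumps of $V$ from $n$ to $n+1$ and from $n+1$ to $n$ differ by at most one. Their stationary means are $tr(n+\beta)\pi_n$ and $tr(n+1)\mathbb E_\pi[y;V=n+1]$. Dividing by $t$ and letting $t\to\infty$ gives (S2). Summing over $n$ and adding $\mathbb E_\pi[y;V=0]$ gives (2). ◊

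## S3 Control of unimolecular reaction networks

Assumptions 1 and 2 are in force from here on.

### S3.1 Ergodicity

A large value of $V$ is corrected only after its effect has reached $\mathbf Y$. We therefore use a Lyapunov function with one term for each step of a path from $\mathbf X_1$ to $\mathbf Y$.

**Lemma S3.1.** *For all $N>0$ and $\beta\ge0$, there is a function $W$ such that*

$$
e^{c\Sigma}\le W\le Ce^{C\Sigma},\qquad \mathcal LW\le-W+B,\qquad B=C_*e^{CN}.
$$

*Proof.* Since $g>0$, there are distinct indices $1=i_1,\dots,i_m=\ell$ with $A_{i_pi_{p-1}}>0$ for $2\le p\le m$. Put $z_0=V$, $z_p=x_{i_p}$ and $M=m+1$. By (S1), there are $a,a'>0$ such that

$$\mathcal L_0z_p\ge az_{p-1}-a'z_p,\qquad1\le p\le m.$$

The row vector $-\mathbf 1^TA^{-1}$ is strictly positive. Let $\Phi_0$ be a positive multiple of $-\mathbf 1^TA^{-1}x$. If this multiple is small enough, then for some $c_0>0$,

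$$\mathcal L_0\Phi_0\le-c_0\Phi_0+\tfrac{c_0}4(V+N).$$

For $\xi\ge1$ and $\theta>0$ to be chosen, define

$$
\Phi_p=(M+1-p)V-\xi^pz_p\quad(1\le p\le m),\qquad \Phi_M=V,
$$

$$
\Phi=\max_{0\le p\le M}\Phi_p,\qquad W=\sum_{p=0}^Me^{\theta\Phi_p}.
$$

We have $\max(V,\Phi_0)\le\Phi\le\max(MV,\Phi_0)$, which gives the bounds on $W$.

Let $D_p=e^{-\theta\Phi_p}\mathcal Le^{\theta\Phi_p}$. A measurement event increases no $\Phi_p$, and $e^s-1\le s+s^2$ for $|s|\le1$. Hence, if $\theta$ is small enough depending on $\xi$, and $\Phi\ge\max(N,\beta)$, then (S1) gives

$$
D_p\le4\theta Mr\Phi\,\mathbf 1_{p\ge1}+\theta\mathcal L_0\Phi_p+C_\xi\theta^2\Phi .
\tag{S3}
$$

Choose $\xi$ so that $a\xi/(4M)\ge a'M+4Mr_0+2$. Then choose $\theta\le1/M$ so that (S3) holds and $C_\xi\theta\le\min(1,c_0/8)$.

Call $p$ *leading* if $\Phi_p\ge(1-\frac1{4M})\Phi$. If $p\ge1$ is leading, then $MV\ge\Phi/2$, and so $\Phi_p\ge\Phi-V/2$. Comparing with $\Phi_{p-1}$ gives $\xi^{p-1}z_{p-1}\ge V/2$ for $p\ge2$, and this is trivially true for $p=1$. If also $p\le m$, then $\Phi_p\ge0$ gives $\xi^pz_p\le MV$.

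Now suppose that $\Phi\ge\max(R_0N,\beta)$, where $R_0=80M^2\xi^m$. A leading index falls into one of three cases.

- If $p=0$, then $\Phi_0\ge\frac78\Phi$, and (S3) gives $D_0\le-\theta c_0\Phi/4$.
- If $1\le p\le m$, then $\mathcal L_0\Phi_p\le-a\xi V/2+a'MV$, and (S3) gives $D_p\le-\theta\Phi$.
- If $p=M$, then $y=z_m/N\ge\Phi/(4M\xi^mN)\ge20M$, so that
$$D_M=r(V+\beta)(e^\theta-1)-rVy(1-e^{-\theta})\le\theta r\Phi\Big(4-\frac y{4M}\Big)\le-\theta r\Phi.$$

The remaining indices satisfy $D_p\le C\Phi$. Therefore

$$\mathcal LW\le\Phi e^{\theta\Phi}\big(-cr+Ce^{-\theta\Phi/(4M)}\big),$$

which is at most $-W$ when $\Phi\ge\max(R_0N,C_*)$. In all other states, discarding the measurement term gives $\mathcal LW+W\le C_*(1+N)e^{\theta R_0N}$. ◊

**Proposition S3.2.** *For all $\alpha,\mu,k,\beta>0$ and all $b\ge0$, the closed loop is exponentially ergodic and all its moments converge. Moreover,*

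$$\mathbb E_\pi[V]=N(1-y_b+\varepsilon).\tag{S4}$$

*Proof.* We show that $(0,0)$ is reachable from every state. If $V\ge1$, an actuation event followed by reactions along the path $i_1,\dots,i_m$ produces a molecule of $\mathbf Y$. Measurement events can then remove all of $\mathbf V$. Without inflow, the mean of $X$ is $e^{At}X(0)\to0$, so some finite sequence of first-order reactions leads to $X=0$.

The first claim now follows from Lemma S3.1, with $k_0=k$ and $r_0=r$, and from Section S1.2. All stationary moments are finite, so $\mathbb E_\pi[\mathcal Lf]=0$ for every $f$ of polynomial growth. Taking $f=q^Tx$ gives (S4). ◊

### S3.2 Tracking and adaptation

From now on, $y_b<1$ and $N$ is large. For $\beta=0$, the positive deterministic equilibrium is

$$V^*=(1-y_b)N,\qquad X^*=-A^{-1}(\mu b+kV^*e_1).$$

Let $W^*\le e^{CN}$ be the value of $W$ at this point, rounded up to integers. By Lemma S3.1, we can fix $R\ge1$, independent of $r$, such that

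$$
W\ge e^{3N}\Sigma^2\max(B,W^*)\quad\text{outside }\mathcal B:=\{\Sigma\le RN\}.
\tag{S5}
$$

In particular,

$$
\mathbb E_\pi[\Sigma^2;\mathcal B^c]\le e^{-3N}.
\tag{S6}
$$

The quantity $Z=q^TX$ is the expected time integral of the future output due to the network molecules now present. We use $w=e^{-\alpha Z}$ to discount each controller molecule by the degradation that this output will cause. Define

$$
G_\rho=(1-\rho w)^V,\qquad F_\rho=(V+\beta)wG_\rho,\qquad J(\rho)=\rho+y_b\log(1-\rho),\qquad\bar\rho=\frac{1-y_b}{1+\sqrt r}.
$$

**Lemma S3.3.** *There is a constant $C_0>0$, independent of $r\le r_0$, with the following property. Let $\Lambda=Ne^{-C_0\sqrt r}$, $H=\Lambda J(\bar\rho)$ and*

$$\Psi=\int_0^{\bar\rho}e^{\Lambda J(\rho)}\,\frac{1-G_\rho}\rho\,d\rho .$$

*Then $NIe^{-(C_0+1)\sqrt r}\le H\le N$. On $\mathcal B$ we have $\Lambda\le Nw$ and*

$$
\mathcal L\Psi\ge\frac r\Lambda\big(e^HF_{\bar\rho}-F_0\big).
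\tag{S7}
$$

*Outside $\mathcal B$ we have $|\mathcal L\Psi|\le C_*e^N\Sigma^2$.*

*Proof.* Fix $V$ and $0<\rho\le\bar\rho$, and regard $G_\rho$ as a function $f$ of $Z\ge0$. Then

$$f'(Z)=\alpha\rho Vw(1-\rho w)^{V-1}.$$

The reference and leak reactions contribute $-r\rho F_\rho$ to $\mathcal LG_\rho$. The measurement reaction contributes exactly $Yf'(Z)$.

The other reactions contribute nothing when $V=0$. For $V\ge1$ we have $|(\log f')'|\le\omega:=\alpha V/(1-\bar\rho)$. Note that $r/(1-\bar\rho)\le\sqrt r+r\le C\sqrt r$. On $\mathcal B$, it follows from (S1) that

$$\alpha Z\le Cr,\qquad\omega\le C\sqrt r,\qquad\sum_j\lambda_j\le C\mu.$$

For each possible jump $h=q^T\zeta_j$ of $Z$, we thus have

$$
f(Z+h)-f(Z)\le f'(Z)\big[h+|h|(e^{\omega|h|}-1)\big]\le f'(Z)(h+C\omega).
$$

Moreover, $\sum_j\lambda_jq^T\zeta_j=-Y+\mu y_b+kgV$ and $\mu\omega\le C\sqrt r\,kgV$. Hence

$$
\mathcal L_0G_\rho\le f'(Z)\big[-Y+\mu y_b+(1+C\sqrt r)kgV\big].
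$$

The term $-Yf'(Z)$ cancels the contribution of the measurement reaction. Choose $C_0$ so that $\Lambda\le Nw/(1+C\sqrt r)$ on $\mathcal B$. Since $\alpha kg=r/N$, we obtain

$$
\begin{aligned}
-\frac{\mathcal LG_\rho}{r\rho}&\ge F_\rho-Vw(1-\rho w)^{V-1}\Big(y_b+\frac{wV}\Lambda\Big)\\
&\ge\Big(1-\frac{y_b}{1-\rho}\Big)F_\rho+\frac1\Lambda\partial_\rho F_\rho
=\frac{e^{-\Lambda J(\rho)}}\Lambda\,\partial_\rho\big(e^{\Lambda J(\rho)}F_\rho\big).
\end{aligned}
$$

Multiplying by $re^{\Lambda J(\rho)}$ and integrating gives (S7).

The function $J$ is concave, with $J(0)=0$ and maximum $J(1-y_b)=I\le1$. Hence $I/(1+\sqrt r)\le J(\bar\rho)\le1$, which gives the bounds on $H$.

Finally, a jump of $V$ changes $\Psi$ by at most $e^N$, and a jump of $X$ changes it by at most $Ce^N\alpha V$. The bound outside $\mathcal B$ follows from (S1) and $\alpha/\nu=r/N$. ◊

**Proposition S3.4.** *If $\beta=1$, then $0\le\varepsilon\le C_*Ne^{-H}$, and the first inequality in (3) holds. If $\beta>0$ and $\beta\ne1$, then $c_*\le N\varepsilon/(\beta-1)\le C_*$.*

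*Proof.* Combining $\mathbb E_\pi[\mathcal L\Psi]=0$ with Lemma S3.3 and (S6) gives $\mathbb E_\pi[F_{\bar\rho};\mathcal B]\le C_*Ne^{-H}$. On $\mathcal B$ we have $F_{\bar\rho}\ge c\beta(1-\bar\rho)^V$ and $y\le R$. Using (S6) again,

$$
\mathbb E_\pi[(1-\bar\rho)^V]\le C_*Ne^{-H},\qquad\mathbb E_\pi[y;V=0]\le C_*Ne^{-H}.
$$

The second bound and (2) settle the case $\beta=1$.

By the first bound and Markov's inequality, $\pi(V\le c_*N)$ is exponentially small for a small enough $c_*$. Therefore $\mathbb E_\pi[1/(V+1)]\le C_*/N$, and $\varepsilon\to0$ by (2). Jensen's inequality and (S4) give $\mathbb E_\pi[1/(V+1)]\ge c_*/N$. Substituting in (2) completes the proof. ◊

### S3.3 Survival of the original controller

**Proposition S3.5.** *Let $\beta=0$ and start from the rounded equilibrium. Then*

$$\mathbb P(T\le t)\le C_*N(N+t)e^{-H}\qquad\text{for all }t\ge0,$$

*and the first inequality in (4) holds.*

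*Proof.* The initial state lies in $\mathcal B$ by (S5). Let $\sigma$ be the exit time from $\mathcal B$. Dynkin's formula for $W$, together with (S5), gives $\mathbb P(\sigma\le t)\le(1+t)e^{-3N}$.

Put $\bar n=RN+1$. Since $J'\le1$,

$$
\bar\Psi:=\int_0^{\bar\rho}e^{\Lambda J(\rho)}\frac{1-(1-\rho)^{\bar n}}\rho\,d\rho\ \ge\int_0^{\bar\rho}e^{\Lambda J(\rho)}d\rho\ \ge\frac{e^H-1}\Lambda .
$$

The function $\bar\Psi-\Psi$ is nonnegative up to and including time $\sigma$. It equals $\bar\Psi$ when $V=0$, and its drift on $\mathcal B$ is at most $rF_0/\Lambda\le C$ by (S7).

At the initial state,

$$\Lambda J(\rho)\le Nw(1-y_b)\rho\le\rho wV,$$

so $e^{\Lambda J(\rho)}G_\rho\le1$. Also, $G_\rho-(1-\rho)^{\bar n}\le G_\rho[1-(1-\rho)^{\bar n}]\le\bar n\rho G_\rho$. The initial value of $\bar\Psi-\Psi$ is therefore at most $\bar n$.

Dynkin's formula at time $T\wedge\sigma\wedge t$ now gives $\bar\Psi\,\mathbb P(T\le\sigma\wedge t)\le\bar n+Ct$, which proves the bound. Taking $t$ to be a small multiple of $e^H/N$ shows that $\mathbb E[T]\ge c_*e^H/N$. ◊

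## S4 Limits on accuracy and lifetime

### S4.1 Separating the two sources of noise

In a unimolecular network, each molecule starts an independent lineage. The measurement reaction does not affect these lineages, because it does not consume $\mathbf Y$. This allows the following construction of the closed loop.

For each $n\ge1$, take an independent Poisson process of rate $k$, whose points are *candidate* actuation events of *rank* $n$. A candidate at time $t$ is realized if $V(t-)\ge n$. Attach an independent lineage to every candidate, every initial network molecule, and every product of a zeroth-order network reaction. We call all this randomness the *environment*.

The reactions that change $V$ are driven by Poisson noise independent of the environment. Conditionally on the environment, $V$ thus still jumps up at rate $r(V+\beta)$ and down at rate $rVy$. In the absence of leak events, and as long as $y\ge y'$, it can be coupled to stay below a linear birth-death process with per-molecule birth rate $r$ and death rate $ry'$. We denote this process by $\mathrm{BD}(y')$.

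There is no leak event in $[0,t]$ with probability $e^{-\beta rt}$, independently of all other noise. This factor does not depend on $N$. It is therefore enough to prove the next two lemmas for $\beta=0$, in which case the set $\{V=0\}$ is absorbing.

### S4.2 Reaching the empty state

**Lemma S4.1.** *From every state with $1\le V(0)=n\le N$, we have $\mathbb P(V(2)=0)\ge c_*(c_*n/N)^n$.*

*Proof.* Call a candidate in $[0,1]$ *useful* if its lineage contains a molecule of $\mathbf Y$ throughout $[1,2]$. Let $U_j$ be the number of useful candidates of rank at most $j$. By Assumption 2, there is $p_0>0$ such that $(U_j)_{j\ge1}$ has the law of $(\mathcal P(p_0kj))_{j\ge1}$, where $\mathcal P$ is a unit-rate Poisson process. Hence

$$
\mathbb P\big(U_j\ge p_0kj/2\ \text{ for all }j\ge1\big)\ge\mathbb P\big(\mathcal P(s)\ge s/2\ \text{ for all }s\ge p_0k_0\big)>0.
$$

Fix an environment in this event. Drive the reference reaction by clocks of rate $r$, the $j$-th being active when $V\ge j$. With probability $e^{-2rn}$, none of the first $n$ clocks rings in $[0,2]$. In that case $V$ is nonincreasing on $[0,2]$.

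If then $V(1)=j\ge1$, all the candidates counted by $U_j$ have been realized. During $[1,2]$, each controller molecule is degraded at rate at least $\alpha p_0kj/2=p_0rj/(2gN)$. All $j$ molecules disappear with probability at least $(c_*j/N)^j$. We may take $c_*\le1/e$, so that this expression decreases in $j\le N$. Since $j\le n$, the result follows. ◊

**Lemma S4.2.** *For every $\eta>0$ there is $t_1$ such that, for all large $N$ and from every state with $V(0)\le RN$,*

$$\mathbb P(V(t_1)=0)\ge e^{-(I+\eta)N}.$$

*Proof.* The idea is that while $V$ descends to new minima, the lag of the network keeps the output high, which helps the descent. Fix an integer $m\ge1$ and put

$$
\delta=\frac{1-y_b}m,\qquad n_j=\lfloor j\delta N\rfloor\ \ (0\le j\le m+1),\qquad y_j=y_b+(j-\tfrac12)\delta\ \ (1\le j\le m+1).
$$

*Step 1: a typical environment.* Let $Y_{j,s}(t)$ count the molecules of $\mathbf Y$ at time $t$ in the lineages started after time $s$, either by zeroth-order reactions or by candidates of rank at most $n_j$. If $V\ge n_j$ on $[s,t)$, then $Y(t)\ge Y_{j,s}(t)$.

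Since $\mu\ge k_0gN\to\infty$, the law of large numbers gives

$$
\frac{Y_{j,s}(t)}\mu\longrightarrow e_\ell^T\int_0^{t-s}e^{Au}\,du\ \Big(b+\frac{j\delta}ge_1\Big).
$$

This limit increases to $y_b+j\delta$ as $t-s\to\infty$. Choose $t_0$ so that it exceeds $y_j+\delta/4$ for all $j\ge1$ when $t-s\ge t_0$. Put $R'=2Re^{r(m+3)t_0}$, and choose $t_*$ with $R'e^{-r\delta t_*/2}\le\delta/4$. Let $t_2=(m+3)t_0+(m+1)t_*$.

With probability at least $1/2$ for large $N$, the environment satisfies

$$
Y_{j,it_0}(t)\ge\mu y_j\quad\text{for }1\le j\le m+1,\ \ 0\le i\le m+1,\ \ (i+1)t_0\le t\le t_2 .
\tag{S8}
$$

In Steps 2 and 3 we condition on such an environment.

*Step 2: a starting time for the descent.* Define the *level* of $V$ as the largest $j\le m+1$ with $n_j\le V$. Let $L_i$ be the lowest level visited in $[it_0,(i+1)t_0]$. Let $\sigma$ be the first time $t$ such that, for some $1\le i\le m+2$, we have $t\in[it_0,(i+1)t_0]$ and the level of $V(t)$ is at most $L_{i-1}$.

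There are only $m+2$ levels, so $L_0<L_1<\dots<L_{m+2}$ is impossible. The stopping time $\sigma$ is therefore at most $(m+3)t_0$. If $j_*$ is the level at time $\sigma$ and $i$ is the corresponding index, then

$$V\ge n_{j_*}\quad\text{on }[(i-1)t_0,\sigma].$$

Since $e^{-rt}V(t)$ is a supermartingale, $V(\sigma)\le R'N$ with probability at least $1/2$.

*Step 3: the descent.* For $j=j_*,j_*-1,\dots,1$ in turn, we require $V$ to reach $n_j$ within a further time $t_*$. There is nothing to require if $j_*=0$. During stage $j$, the process has stayed at or above $n_j$ since time $(i-1)t_0$. By (S8) we have $y\ge y_j$, so we can compare $V$ with $\mathrm{BD}(y_j)$. Every stage starts from at most $R'N$ molecules.

For $j=m+1$, the mean of $\mathrm{BD}(y_j)$ decays at rate $r\delta/2$. By Markov's inequality and the choice of $t_*$, this stage succeeds with probability at least $1/2$.

For $j\le m$, we have $y_j\le1-\delta/2$, and the stage starts from some $n\le n_{j+1}$. The function $n\mapsto y_j^n$ is harmonic for $\mathrm{BD}(y_j)$, and the associated Doob transform exchanges the birth and death rates. The transformed process has a mean that decays at rate at least $r\delta/2$, so it reaches $n_j$ in time with probability at least $1/2$. The original process does so with probability at least

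$$\tfrac12y_j^{\,n-n_j}\ge\tfrac12y_j^{\,\delta N+1}.$$

By concavity of the logarithm,

$$\delta\sum_{j=1}^m\log y_j\ge\int_{y_b}^1\log u\,du=-I.$$

We conclude that $V$ is at most $\delta N$ at some time in $[0,t_2]$ with probability at least $c_me^{-IN}$, where $c_m>0$ does not depend on $N$.

*Step 4: the last molecules.* We return to the unconditioned chain. The strong Markov property and Lemma S4.1 give

$$\mathbb P(V(t_2+2)=0)\ge c_mc_*\,e^{-IN}(c_*\delta)^{\delta N}.$$

It remains to choose $m$ so large that $\delta\log(1/(c_*\delta))<\eta/2$. ◊

### S4.3 Upper bounds on the exponents

**Proposition S4.3.** *Let $\beta=1$. Then $\varepsilon\ge c_*\pi_0/N>0$, and the last inequality in (3) holds.*

*Proof.* We have $\pi_0>0$, since $(0,0)$ is reachable from every state. For $f=y\mathbf 1_{V=0}$,

$$\mathcal Lf\ge-(r+\gamma)y\mathbf 1_{V=0}+ry^2\mathbf 1_{V=1}.$$

By (2) and (S2), $\mathbb E_\pi[y;V=0]=\varepsilon$ and $\mathbb E_\pi[y;V=1]=\pi_0$. Stationarity and the Cauchy–Schwarz inequality give

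$$(r+\gamma)\varepsilon\ge r\,\mathbb E_\pi[y^2;V=1]\ge r\pi_0^2/\pi_1 .$$

Lemma S4.1 with $n=1$ gives $\pi_0\ge c_*\pi_1/N$, which proves the first claim. Lemma S4.2 and (S6) give $\pi_0\ge\frac12e^{-(I+\eta)N}$ for every $\eta>0$ and large $N$. The exponent is therefore at most $I$.

It remains to prove the bound $24s$, where $s=\sqrt{\gamma/r}$. Since $I\le1$, we may assume $s\le1/8$. By (S4) and Markov's inequality, $\pi(V\le2N)\ge1/3$. Choose an integer $n\in[2N,3N]$ with $\pi_n\le2/N$. Summing (S2) gives

$$\mathbb E_\pi[y-1+s;V\le n]\ge s\,\pi(V\le n)-\pi_n\ge s/3-2/N .$$

The moment $\mathbb E_\pi[y^2]$ is bounded by (S6). The Cauchy–Schwarz inequality therefore yields $\pi(y\ge1-s,\ V\le3N)\ge c_*$.

Start from such a state and put $t=s/(2\gamma)$. Since $(1-s)e^{-s/2}>1-2s$, with probability tending to one at least $(1-2s)\mu$ of the initial molecules of $\mathbf Y$ undergo no network reaction before time $t$. This event depends only on the environment. On it, and in the absence of leak events, $V$ stays below $\mathrm{BD}(1-2s)$ until time $t$.

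In the latter process, the descendants of one molecule survive until time $t$ with probability [16]

$$\frac{2s}{1-(1-2s)e^{-2srt}}\le\frac{2s}{1-e^{-1}}\le4s .$$

By stationarity, $\pi_0\ge c_*(1-4s)^{3N}\ge c_*e^{-24sN}$. ◊

**Proposition S4.4.** *Let $\beta=0$ and start from the rounded equilibrium. Then the last inequality in (4) holds.*

*Proof.* The set $\mathcal D=\{W\le2B\}$ is contained in $\mathcal B$ by (S5). Outside $\mathcal D$ we have $\mathcal L\log W\le\mathcal LW/W\le-1/2$. From any state, the mean time to reach $\mathcal D$ is thus at most $2\log W$.

Wait until the chain is in $\mathcal D$, let it run for the time $t_1$ of Lemma S4.2, and repeat. Conditionally on the past, each trial ends with $V=0$ with probability at least $e^{-(I+\eta)N}$. At the end of a trial, the conditional mean of $W$ is at most $3B$. By Jensen's inequality, the mean wait for the next trial is at most $2\log(3B)$. Hence

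$$
\mathbb E[T]\le2\log W^*+\big(t_1+2\log(3B)\big)e^{(I+\eta)N}.
$$

Both logarithms are $O(N)$, and $\eta>0$ is arbitrary. ◊

## S5 Metabolic cost

Let $\beta>0$. The stationary cost of adaptation is

$$P_{\rm ad}=\kappa_r\,r\,\mathbb E_\pi[V+\beta]+\kappa_m\,\alpha\,\mathbb E_\pi[VY].$$

The two fluxes in this expression are equal, because $\mathbb E_\pi[\mathcal LV]=0$. By (S4),

$$
P_{\rm ad}=(\kappa_r+\kappa_m)\,r\,\big[N(1-y_b+\varepsilon)+\beta\big].
$$

For $b=0$ we have $I=1$ and $P_{\rm ad}\sim(\kappa_r+\kappa_m)rN$, so (5) follows from (3). For $0<y_b<1$, both bounds in (5) are multiplied by $(1-y_b)/I$. For $\beta\ne1$, Proposition S3.4 shows that $P_{\rm ad}$ is of exact order $1/|\varepsilon|$.
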